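# Bounding the Variance of Multi-Agent Policy Gradients One Agent at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent reinforcement learning, a policy gradient estimator with a centralised critic inherits noise from the actions of every teammate. Kuba et al. (2021) bounded its excess variance over the decentralised estimator by a sum of squared local advantages. Their proof uses three lemmas on multi-agent advantages, followed by separate reductions over actions, states and time. In this paper, we prove the same bound, with the same constant, by a short induction that removes one teammate from the whole estimator. The proof needs only Fubini's theorem and the fact that variances of uncorrelated terms add. It also allows arbitrary dependence between the sampled states. Two toy games show that the constant is sharp and that a sampling condition, used tacitly in the original proof, cannot be dropped.

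## 1 Introduction

Policy gradient methods improve a stochastic policy by following sampled estimates of the gradient of the expected return [15, 17]. The number of samples they need depends on the variance of these estimates, which has therefore been studied at length [5].

In multi-agent reinforcement learning (MARL), there are two standard estimators of the multi-agent policy gradient (MAPG). Under *centralised training with decentralised execution* (CTDE), an agent consults a critic that sees the joint action [4]. Under *decentralised training* (DT), the critic sees only that agent's action. Lyu et al. [10] showed that, with exact critics, the CTDE estimator has at least as much variance as the DT one.

The main variance theorem of Kuba et al. [7, Theorem 1] bounds the difference: each teammate contributes at most a fixed multiple of its largest squared local advantage. Later work gives a bound in terms of the size of the critic [6], derives a similar estimate for partially decentralised critics [16], and uses the result to motivate scalable algorithms [18]. The original proof takes several pages. It can be shortened by quoting the Efron–Stein inequality, but this moves the central step into a citation.

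In this work, we give a direct proof. Rather than break the estimator into time steps and then fix a state, we keep it whole and ask how much variance disappears when one teammate is averaged out. What remains is the same problem with one agent fewer. Our contributions are as follows.

1. We prove the theorem of [7] at full strength, with no auxiliary lemma and no appeal to a variance inequality.
2. The same proof covers any bounded critic and any joint distribution of the sampled states.
3. We show by example that the bound is attained, and that it can fail if the sampled actions also generate the next states.

## 2 Preliminaries & Background

Section 2.1 fixes the notation, Section 2.2 defines the two estimators, and Section 2.3 describes the existing routes to the bound.

### 2.1 The Multi-Agent Setting

We consider a Markov game [9] with agents $1,\dots,n$, a bounded shared reward, and a discount factor $\gamma\in[0,1)$. In state $s$, each agent $j$ independently draws an action $a^j$ from a policy $\pi^j(\cdot\mid s)$ with parameter $\theta^j$. We write $\mathbf a$ for the joint action and $\mathbf a^{-j}$ for the actions of all agents other than $j$. The spaces may be discrete or continuous, and all functions are measurable. The state-action value function $Q(s,\mathbf a)$ of the joint policy is bounded, since the reward is.

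For a bounded function $F(s,\mathbf a)$, let
$$
(E_jF)(s,\mathbf a^{-j})=\int F(s,\mathbf a^{-j},a^j)\,\pi^j(da^j\mid s)
$$
be its average over the action of agent $j$. By Fubini's theorem, $E_jE_k=E_kE_j$. The *local advantage* of agent $j$ and the *decentralised critic* of agent $i$ are
$$
A^j=Q-E_jQ,\qquad Q^i=\Big(\prod_{j\ne i}E_j\Big)Q .
$$
Note that $E_jA^j=0$. As in [7], we put $\epsilon_j=\sup_{s,\mathbf a}|A^j(s,\mathbf a)|$ and $\epsilon=\max_j\epsilon_j$.

### 2.2 The Multi-Agent Policy Gradient Estimators

Fix an agent $i$. Given samples $(s_t,\mathbf a_t)_{t\ge0}$, write
$$
u_t=\nabla_{\theta^i}\log\pi^i(a^i_t\mid s_t),\qquad 
\mathbf g[F]=\sum_{t=0}^\infty\gamma^tF(s_t,\mathbf a_t)\,u_t .
$$
The CTDE and DT estimators are $\mathbf g^i_{\mathrm C}=\mathbf g[Q]$ and $\mathbf g^i_{\mathrm D}=\mathbf g[Q^i]$. The variance of a random vector is its total variance, $\mathbf{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$. We call $X$ and $Y$ uncorrelated if $\mathbb E\langle X-\mathbb EX,\,Y-\mathbb EY\rangle=0$.

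Kuba et al. draw $s_t$ from the time-$t$ marginal state distribution and $\mathbf a_t$ from the joint policy at $s_t$. They treat different time steps as independent when they equate the variance of an estimator with the sum of the variances of its terms [7, Appendix B.2].

### 2.3 Existing Proofs

**The original proof** [7] first decomposes the joint advantage into sequential multi-agent advantages (Lemma 1). It then decomposes the variance accordingly (Lemma 2), and passes to local advantages by Jensen's inequality and a relabelling of the agents (Lemma 3). To apply conditional versions of these lemmas, it splits both estimators over time, conditions on the state, and compares second moments given the action of agent $i$.

**The Efron–Stein route** is the shortest alternative we know. Lemma 3 of [7] is the Efron–Stein inequality [3, 14], which states that $\mathbf{Var}[f]\le\sum_j\mathbb E(f-E_jf)^2$ for a square-integrable function $f$ of independent variables. One can therefore split over time, use the law of total variance given $(s_t,a^i_t)$, and apply this inequality conditionally. A self-contained version must then prove the inequality, for instance by a martingale decomposition and Jensen's inequality [2, Theorem 3.1], or by an orthogonal expansion [12, Chapter 8].

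Our ingredients are also classical. Averaging a variable out of an estimator is Rao–Blackwellisation [1, 13]. Induction on coordinates is a standard way to tensorise an inequality [8]. The fact that coordinatewise bounds survive averaging underlies the method of bounded differences [11]. Our contribution is to run the induction on the complete estimator, which makes the preliminary reductions unnecessary.

## 3 Analysis of Multi-Agent Policy Gradient Estimates

This section proves the bound and compares the proof with the existing ones. We work under two assumptions.

**Assumption 1.** The quantity $B_i=\sup_{s,a^i}\|\nabla_{\theta^i}\log\pi^i(a^i\mid s)\|$ is finite.

**Assumption 2.** Given the whole sequence $(s_t)_{t\ge0}$, the actions $a^j_t$, over all $j$ and $t$, are independent, and $a^j_t\sim\pi^j(\cdot\mid s_t)$.

The proof in [7] invokes its regularity hypotheses in order to obtain Assumption 1. Assumption 2 holds for the sampling of Section 2.2, and it places no restriction on the joint distribution of the states.

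### 3.1 The Excess Variance of CTDE

**Theorem 1** (Kuba et al. [7, Theorem 1]). *Under Assumptions 1 and 2,*
$$
\mathbf{Var}\big[\mathbf g^i_{\mathrm C}\big]-\mathbf{Var}\big[\mathbf g^i_{\mathrm D}\big]
\ \le\ \frac{B_i^2}{1-\gamma^2}\sum_{j\ne i}\epsilon_j^2
\ \le\ (n-1)\frac{(\epsilon B_i)^2}{1-\gamma^2}.
$$

*Proof.* The second inequality is immediate. We prove the first for every bounded function $Q$, by induction on $n$. For $n=1$ the two estimators coincide. Otherwise, pick $j\ne i$. Since $Q=E_jQ+A^j$,
$$
\mathbf g[Q]=\mathbf g[E_jQ]+\xi_0+\xi_1+\cdots,\qquad \xi_t=\gamma^tA^j(s_t,\mathbf a_t)\,u_t. \tag{1}
$$
The series converges uniformly, as $\|\xi_t\|\le\gamma^t\epsilon_jB_i$.

Condition on all states and actions except the single action $a^j_t$. Then $\xi_t$ has mean zero, because $u_t$ is fixed and $E_jA^j=0$, while every other term on the right of (1) is constant. So the terms on the right are pairwise uncorrelated, and their variances add:
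$$
\mathbf{Var}\,\mathbf g[Q]-\mathbf{Var}\,\mathbf g[E_jQ]=\sum_{t=0}^\infty\mathbb E\|\xi_t\|^2\le\frac{B_i^2}{1-\gamma^2}\,\epsilon_j^2 . \tag{2}
$$

Now $E_jQ$ is a critic for the remaining $n-1$ agents. Its decentralised critic is still $Q^i$. Its local advantages $E_jQ-E_kE_jQ=E_jA^k$ are averages of the old ones, so they are still bounded by $\epsilon_k$ in absolute value. By induction,
$$
\mathbf{Var}\,\mathbf g[E_jQ]-\mathbf{Var}\,\mathbf g[Q^i]\le\frac{B_i^2}{1-\gamma^2}\sum_{k\ne i,j}\epsilon_k^2 .
$$
Adding this to (2) proves the theorem. $\square$

The equality in (2) also shows that removing a teammate never increases the variance. The excess variance is thus non-negative, in agreement with [10].

### 3.2 Comparison with the Existing Proofs

Both routes of Section 2.3 decompose a variance at least three times: over time steps, over the conditioning variables, and over agents. They then need a further inequality to reach the local advantages. Our proof decomposes a variance once, in (2), and the local advantage is already present in that decomposition.

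| Task | Kuba et al. [7] | Efron–Stein route | Section 3.1 |
|---|---|---|---|
| Reduce to one time step | split both variances | split both variances | not needed |
| Reduce to a fixed $(s,a^i)$ | total variance, second moments | total variance | not needed |
| Separate the agents | Lemmas 1 and 2 | martingale decomposition | (2) and induction |
| Reach local advantages | Lemma 3 | Fubini and Jensen | Fubini |

Unrolling the induction yields a telescoping sum of the kind found in Lemma 1 of [7], but we never have to form that sum or compare its terms. The reduction to one time step is absent altogether. It is not even valid under Assumption 2, since dependent states can make the terms of $\mathbf g^i_{\mathrm D}$ correlated.

Two remarks confirm that the shorter argument loses nothing.

**Remark 1.** One might read [7] as assuming only that the variances of the terms add over time. This reading is covered too. Theorem 1 with $\gamma=0$, applied to the given $Q$ and the sample $(s_t,\mathbf a_t)$, bounds the excess variance at each step by $B_i^2\sum_{j\ne i}\epsilon_j^2$. Multiplying by $\gamma^{2t}$ and summing gives the result.

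**Remark 2.** The original proof passes through a bound with mean squares in place of suprema. Our induction gives this as well, in the form
$$
\mathbf{Var}\,\mathbf g[Q]-\mathbf{Var}\,\mathbf g[Q^i]\le\sum_{j\ne i}\mathbf{Var}\,\mathbf g[A^j]
=\sum_{j\ne i}\sum_{t=0}^\infty\gamma^{2t}\,\mathbb E\big[A^j(s_t,\mathbf a_t)^2\|u_t\|^2\big].
$$
Indeed, the middle expression in (2) equals $\mathbf{Var}\,\mathbf g[A^j]$. The equality in (2), with $A^k$ in place of $Q$, also gives $\mathbf{Var}\,\mathbf g[E_jA^k]\le\mathbf{Var}\,\mathbf g[A^k]$. These two facts complete the induction step.

### 3.3 The Optimal Baseline

For completeness, we note that the optimal baseline of [7, Theorem 3] also comes from one splitting into uncorrelated terms. This is the familiar least-squares calculation from the single-agent setting [5], and we claim no novelty for it.

Fix $(s,\mathbf a^{-i})$ and take expectations over $a^i\sim\pi^i(\cdot\mid s)$. As in [7], the score $u=\nabla_{\theta^i}\log\pi^i(a^i\mid s)$ is centred, by differentiating $\int\pi^i=1$ under the integral sign. If $\mathbb E\|u\|^2=0$, all baselines are equivalent. Otherwise, put $b^\star=\mathbb E[Q\|u\|^2]/\mathbb E\|u\|^2$. For any real $b$,
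$$
(Q-b)u=(Q-b^\star)u+(b^\star-b)u .
$$
The last term is centred, and it is uncorrelated with the preceding one because $\mathbb E[(Q-b^\star)\|u\|^2]=0$. Hence
$$
\mathbf{Var}[(Q-b)u]=\mathbf{Var}[(Q-b^\star)u]+(b-b^\star)^2\,\mathbb E\|u\|^2 .
$$
The mean of $(Q-b)u$ does not depend on $b$. By the law of total variance, $b^\star$ therefore remains optimal when $(s,\mathbf a^{-i})$ is random.

## 4 Toy Examples

We now test the limits of Theorem 1 on two games that can be solved exactly. In both, the actions are $\pm1$ and $\pi^j(a\mid s)=e^{\theta^ja}/(2\cosh\theta^j)$, evaluated at $\theta^j=0$. The actions are then uniform, $u_t=a^i_t$, and $B_i=1$.

**The constant is sharp.** Take a single state and the reward $\sum_jc_ja^j$, with $c_j\ge0$. The expected reward is zero, so $Q=\sum_jc_ja^j$, $Q^i=c_ia^i$ and $\epsilon_j=c_j$. The estimator $\mathbf g^i_{\mathrm D}=c_i/(1-\gamma)$ is deterministic, and
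$$
\mathbf g^i_{\mathrm C}=\mathbf g^i_{\mathrm D}+\sum_{t=0}^\infty\sum_{j\ne i}\gamma^tc_j\,a^j_ta^i_t .
$$
The products $a^j_ta^i_t$ in this sum are independent uniform signs, so the excess variance is $\sum_{j\ne i}c_j^2/(1-\gamma^2)$. The first inequality of Theorem 1 is an equality. So is the second when all $c_j$ are equal.

**A sampling assumption is necessary.** Take two agents, $i$ and $j$. The game starts in a state $o$, where it pays $a^j$ and moves to the state $a^ia^j\in\{-1,1\}$. In a state $s\in\{-1,1\}$, it pays $sa^i$ and moves to an absorbing state with zero reward. Every state has value zero, so
$$
Q(o,\mathbf a)=a^j,\qquad Q^i(o,a^i)=0,\qquad Q(s,\mathbf a)=Q^i(s,a^i)=sa^i\quad(s=\pm1),
$$
and $\epsilon_i=\epsilon_j=1$. It follows that
$$
\mathbf g^i_{\mathrm D}=\gamma s_1,\qquad \mathbf g^i_{\mathrm C}=a^i_0a^j_0+\gamma s_1 .
$$
With independent time steps, the excess variance is $1$, which respects the bound. Along a single trajectory, however, $s_1=a^i_0a^j_0$, and the excess variance is $(1+\gamma)^2-\gamma^2=1+2\gamma$. At $\gamma=1/2$ this equals $2$, whereas both bounds in Theorem 1 equal $4/3$. The theorem of [7] therefore cannot be read as a statement about a single trajectory.

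## 5 Conclusion

We have proved the excess variance bound of Kuba et al. by averaging one teammate at a time out of the whole estimator. Removing teammate $j$ lowers the variance by at most $B_i^2\epsilon_j^2/(1-\gamma^2)$ and leaves a problem of the same form. The argument needs no multi-agent advantage lemmas, gives the sharp constant, and allows dependent states, provided the actions are conditionally independent draws from the policies.

## References

[1] D. Blackwell. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18(1):105–110, 1947.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[3] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[4] J. Foerster, G. Farquhar, T. Afouras, N. Nardelli, and S. Whiteson. Counterfactual multi-agent policy gradients. In *AAAI*, 2018.

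[5] E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530, 2004.

[6] T. Jafferjee, J. Ziomek, T. Yang, Z. Dai, J. Wang, M. E. Taylor, K. Shao, J. Wang, and D. Mguni. Taming multi-agent reinforcement learning with estimator variance reduction. arXiv:2209.01054, 2022.

[7] J. G. Kuba, M. Wen, L. Meng, S. Gu, H. Zhang, D. H. Mguni, J. Wang, and Y. Yang. Settling the variance of multi-agent policy gradients. In *NeurIPS*, 2021. arXiv:2108.08612.

[8] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[9] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *ICML*, 1994.

[10] X. Lyu, Y. Xiao, B. Daley, and C. Amato. Contrasting centralized and decentralized critics in multi-agent reinforcement learning. In *AAMAS*, 2021. arXiv:2102.04402.

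[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] C. R. Rao. Information and the accuracy attainable in the estimation of statistical parameters. *Bulletin of the Calcutta Mathematical Society*, 37:81–91, 1945.

[14] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

[15] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 2000.

[16] S. P. Q. Syed and H. Bai. Structured cooperative multi-agent reinforcement learning: a Bayesian network perspective. arXiv:2510.09937, 2025.

[17] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

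[18] S. Yang and Y. Liu. Descent-guided policy gradient for scalable cooperative multi-agent learning. arXiv:2602.20078, 2026.
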